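# Minimax Detection of Sudden Changes in Drifting Gaussian Graphs Beyond the Limit of Edge Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A brain network can reorganize gradually or switch at once. We determine, up to constants, how large a switch must be before it can be told from gradual change. The data are $n$ independent $p$-dimensional Gaussian vectors. Their precision matrices are well conditioned, have at most $s$ nonzero entries per column, and drift with $\beta$-Hölder entries. A jump is measured by the size-weighted mean change of its entries. The procedures know the parameters of the class, and the lower bounds require $p$ to be polynomially large in $s$ and $N=n/\log(np)$.

For $\beta>1/2$ the detection boundary has three phases. Under Lipschitz drift they are $N^{-1/3}$, $s^{2/3}N^{-5/9}$ and $(s/N)^{1/3}$, with transitions at $s=N^{1/3}$ and $s=N^{2/3}$. In the last phase not even one prespecified edge can be estimated consistently. Yet jumps of vanishing size are detectable as long as $s=o(N)$. If boundedly many edges jump, convex programs run at the jump time identify them at the same rate. For $\beta\le1/2$, detection and estimation have the same rate.

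## 1 INTRODUCTION

Time-varying graphical models describe dependence that evolves while it is being recorded. In functional imaging, a basic question is whether connectivity responds to an event with a discrete switch or with a continuous adjustment. We study the limits of what data can say about this question.

### 1.1 Motivation

Ji et al. (2020) formalized the question by allowing the network to drift smoothly under the null hypothesis. Their test computes de-biased estimates of the precision matrix on both sides of a time point and compares them edge by edge. They proved asymptotic control of the type I error, under conditions that force a polynomial in the sparsity $s$ to be $o(n^{1/6})$. Power and the identification of changed edges were studied by simulation.

This leaves open how small a jump can be found, and whether the two networks must be estimable for it to be found. The second question matters because connectomes have many weak connections and short recordings. In a piecewise constant model, the unchanged part of the network cancels when the two sides are compared. Under drift it does not cancel. We show that slow motion of many edges can imitate a jump in one edge, and we determine the order of this effect.

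### 1.2 Related Works

Smoothly varying graphs were studied by Zhou et al. (2010) and Lu et al. (2018). Piecewise constant precision or covariance matrices were studied by Kolar and Xing (2012), Avanesov and Buzun (2018) and Moen (2024). Xu et al. (2020) allow drift, jumps and temporal dependence together, and assume that the covariance jumps are bounded below by a constant. Minimax tests of a smooth null against a jump are known for scalar volatility and spectra (Bibinger et al., 2017; Casini and Perron, 2021). Bai et al. (2024) detect jumps in high-dimensional mean functions. To our knowledge, no earlier result determines how the detection boundary depends on the sparsity of a drifting graph.

We use several known ideas. Zhao et al. (2014) showed that a sparse difference of two fixed precision matrices can be estimated without estimating either, and our linear program adapts theirs. Our pilot estimator is a local polynomial version of that of Liu and Luo (2015). Hiding many weak edges at a node is the device behind the static lower bound of Ren et al. (2015).

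The new ingredients are a bias bound that holds in three norms at once, an inequality that converts it into power against any pattern of changed edges, and a construction that turns drift into an apparent jump.

### 1.3 Time-varying Gaussian Graphical Models

For matrices, $\|\cdot\|_{\max}$ and $\|\cdot\|_1$ are the entrywise maximum and $\ell_1$ norms. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Vector norms have single bars, and $M_j$ is the $j$th column of $M$.

Fix $\beta>0$, $L>0$ and $\rho>1$, and put $q=\lceil\beta\rceil-1$. Let $\mathcal S$ be the set of symmetric $p\times p$ matrices with spectrum in $[1/\rho,\rho]$. Let $\mathcal U_s\subset\mathcal S$ consist of those with at most $s$ nonzero entries per column. We observe independent vectors
$$X_i\sim N_p(0,\Sigma(t_i)),\qquad t_i=i/n,\qquad i=1,\dots,n,$$
and write $\Theta(t)=\Sigma(t)^{-1}$. The path $\Theta$ is *smooth* on an interval if every entry satisfies
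$$|\Theta_{jk}^{(q)}(u)-\Theta_{jk}^{(q)}(v)|\le L|u-v|^{\beta-q}$$
there. Set
$$\ell=\log(np),\qquad N=n/\ell,\qquad H=N^{-1/(2\beta+1)},\qquad \varepsilon=H^\beta .$$

A sampling time $t\in[H,1-H]$ is *regular* if $\Theta$ is smooth on $[t-H,t)$ and on $[t,t+H]$. At such a time the one-sided limits $\Theta^\pm(t)$ exist, and the jump is $J(t)=\Theta^+(t)-\Theta^-(t)$. We measure it by
$$\kappa(J)=\|J\|_F^2/\|J\|_1,\qquad \kappa(0)=0 .$$
This is the mean absolute change of the entries, weighted by size. In particular, $\kappa(J)\ge\Delta$ whenever every changed entry changes by at least $\Delta$, however many there are. We test
$$\mathcal H_0:\ \Theta\text{ is smooth on }[0,1],\qquad \mathcal H_1(\Delta):\ \kappa(J(t))\ge\Delta\text{ at some regular }t .$$
Let $\mathrm{Risk}(\Delta)$ be the infimum over tests of the sum of the two worst-case error probabilities, over paths with values in $\mathcal U_s$.

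### 1.4 Our Contributions

Define
$$r^2=\min\{1,\max(\varepsilon,s\varepsilon^2)\},\qquad \delta=\min\big\{r^2,\ \varepsilon\max(1,sr^2)^{1/(2\beta+1)}\big\}.\tag{1}$$
We prove the following for known $(s,\beta,L,\rho)$. The lower bounds assume that $p$ is polynomially large (Assumption 2).

1. The minimax detection boundary is of order $\delta$, for every $\beta>0$ and with no restriction on the pattern of changed edges.
2. The minimax rate for estimating the edges is $r^2$. For $\beta>1/2$ it can exceed $\delta$ by a power of $N$.
3. If boundedly many edges change at a regular time, convex programs identify them once each changes by a sufficiently large multiple of $\delta$.

## 2 METHODS

Formula (1) has a simple explanation. Each column of $\Theta$ can be learned with Euclidean error about $r$. Every edge moves at a bounded rate, but the whole matrix can move $s$ times faster in operator norm. A statistic that uses the estimated columns to isolate one edge therefore sees drift at rate about $1+sr^2$. Balancing this drift against noise gives the second term in $\delta$.

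The procedure accordingly learns the columns on a window of length $H$ and looks for the jump on a shorter window, of length
$$h=c_1/(N\delta^2).$$
The constants $c_0,c_1\in(0,1)$ and $\lambda_0,\lambda>0$ depend only on $(\beta,L,\rho)$.

### 2.1 Test Statistic for Graph Change

#### 2.1.1 One-sided Estimators

Fix $t$ and a side. Let $I$ be $[t,t+H]$ or $[t-H,t)$ accordingly, and let $u_k=t\pm kH/(q+1)$ for $0\le k\le q$.

We first construct a matrix polynomial $U(\cdot)$. If $s\varepsilon^2>c_0$, take $U\equiv I_p$. Otherwise use the $m$ odd-indexed observations in $I$. Let $\phi=(\phi_0,\dots,\phi_q)$ be polynomials of degree at most $q$, orthonormal under the uniform distribution on their sampling times. For $b=(b_0,\dots,b_q)\in(\mathbb R^p)^{q+1}$ put $P_b(u)=\sum_k\phi_k(u)b_k$. For each $j$, let $\hat b^{j}$ minimize
$$\frac1m\sum_i\Big\{\tfrac12\big(X_i^\top P_b(t_i)\big)^2-e_j^\top P_b(t_i)\Big\}+\lambda_0\varepsilon|b|_1,\tag{2}$$
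with $\hat b^j=0$ if there is no minimizer. Let $U(u_k)$ minimize $\max_j|M_j-P_{\hat b^j}(u_k)|_2$ over $M\in\mathcal S$. Then $U(\cdot)$ is the polynomial of degree at most $q$ through these matrices.

Next take the even-indexed observations in $I$ within distance $h$ of $t$. Let $w_i$ be the weights that give the value at $t$ of a least squares polynomial fit of degree $q$ at their sampling times. Define
$$\widehat\Sigma=U(t)^{-1}\Big\{\sum_iw_i\,U(t_i)X_iX_i^\top U(t_i)\Big\}U(t)^{-1}.\tag{3}$$
For $\beta\le1$ this is a sample covariance matrix. Write $U^\pm$ and $\widehat\Sigma^\pm$ for the two versions of $U(t)$ and $\widehat\Sigma$, and put $\widehat D=\widehat\Sigma^--\widehat\Sigma^+$.

#### 2.1.2 A Three-level Statistic

Let $g_\nu(x)=\operatorname{sign}(x)(\min(|x|,\rho)-\nu)_+$, acting on symmetric matrices through their eigenvalues. Define the seminorm $T=\max(T_0,T_1,T_2)$ by
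$$T_0(D)=\max_{E,\nu}\frac{|\langle g_\nu(\delta E),D\rangle|}{\|E\|_1^{1/2}\|g_\nu(\delta E)\|_F+\delta\|E\|_1+r^{-2}\|g_\nu(\delta E)\|_*},$$
$$T_1(D)=\max_j\sup_{v\ne0}\frac{|e_j^\top U^+Dv|}{|v|_1+|v|_2/r},\qquad T_2(D)=\|U^+DU^-\|_{\max}.$$
Here $E$ ranges over nonzero symmetric integer matrices with $\delta\|E\|_{\max}\le\rho$. The level $\nu$ ranges over the numbers $2^i\delta/r^2\le\rho$, for integers $i\ge0$.

The statistic $T_2$ detects changes on scattered edges. The statistic $T_1$ detects changes concentrated at hubs, and $T_0$ detects changes with large eigenvalues.

### 2.2 Hypothesis Testing

**Algorithm 1 (detection).** Flag each sampling time $t\in[H,1-H]$ at which $T(\widehat D)>\lambda\delta$. Reject $\mathcal H_0$ if any time is flagged.

**Algorithm 2 (changed edges).** At each sampling time $t\in[H,1-H]$, put $\widehat R(M)=\widehat\Sigma^+M\widehat\Sigma^--\widehat D$. Let $\widehat J(t)$ minimize $\|M\|_1$ subject to
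$$\|U^+\widehat R(M)U^-\|_{\max}\le\lambda\delta,\qquad\|\widehat R(M)\|_{\max}\le\lambda\delta/r^2.\tag{4}$$
Flag $t$ if $M=0$ is infeasible.

Algorithm 1 contains an exhaustive search in $T_0$. Algorithm 2 uses only convex programs of polynomial size.

## 3 THEORETICAL RESULTS

**Assumption 1.** The observations follow the model of Section 1.3, and $\Theta(t)\in\mathcal U_s$ for every $t$. The support may change with $t$.

**Assumption 2 (lower bounds only).** We have $s\ge2$, $N\to\infty$, and $p^{1-\gamma}\ge s^3/H$ for a fixed $\gamma\in(0,1)$.

Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\beta,L,\rho)$. In the lower bounds they may also depend on $\gamma$. Proofs are in the supplementary notes.

**Theorem 1 (detection boundary).** *Let Assumption 1 hold.*

*(a) Suppose $\delta\le c$. With probability at least $1-1/(np)$, Algorithm 1 flags every regular $t$ with $\kappa(J(t))\ge C\delta$ and no regular $t$ with $J(t)=0$. In particular, $\mathrm{Risk}(C\delta)\le2/(np)$.*

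*(b) Under Assumption 2, $\mathrm{Risk}(c\delta)\to1$. This remains true if the alternative has a single jump, at a known time, which changes only one edge and its two diagonal entries, all by the same absolute amount.*

**Theorem 2 (edge estimation).** *Let Assumption 1 hold.*

*(a) Suppose $\delta\le c$. With probability at least $1-1/(np)$, at every regular $t$,*
$$\|2U^\pm-U^\pm\widehat\Sigma^\pm U^\pm-\Theta^\pm(t)\|_{\max}\le Cr^2 .$$

*(b) Let $\tau=\lfloor n/2\rfloor/n$. Under Assumption 2,*
$$\inf_{\widehat\Theta}\sup_{\mathcal H_0}P\Big(\max_{j\ne k}|\widehat\Theta_{jk}-\Theta_{jk}(\tau)|\ge cr^2\Big)\ge\tfrac12-o(1).$$
*If $s>1/\varepsilon$, the same bound holds for the single entry $\Theta_{12}(\tau)$.*

The estimator in part (a) has the de-biased form of Janková and van de Geer (2015).

**Theorem 3 (changed edges).** *Let Assumption 1 hold and suppose $\delta\le c$. With probability at least $1-1/(np)$, the following hold at every regular $t$.*

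*(a) If $J(t)$ has at most $K\le c/\delta$ nonzero entries, then*
$$\|\widehat J(t)-J(t)\|_{\max}\le CK^{3/2}\delta .$$
*If also $Kr^2\le c$, the error is at most $C\delta$.*

*(b) Algorithm 2 does not flag $t$ if $J(t)=0$. It flags $t$ if $\kappa(J(t))\ge C\delta/r^2$. It also flags $t$ if $\|J(t)\|_{\max}\ge C\delta$ and $J(t)$ has at most $c/r^2$ nonzero entries per column.*

Thresholding $\widehat J(t)$ at the bound in (a) returns exactly the changed entries, provided each exceeds twice that bound. For fixed $K\ge4$, Theorem 1(b) shows that this requirement has the optimal order.

**Remark 1 (phases).** For $\beta\le1/2$, formula (1) gives $\delta=r^2$. For $\beta>1/2$ it gives:

| Sparsity | Detection, $\delta$ | Estimation, $r^2$ |
|---|---|---|
| $s\le\varepsilon^{-1}$ | $\varepsilon$ | $\varepsilon$ |
| $\varepsilon^{-1}\le s\le\varepsilon^{-2}$ | $\varepsilon(s\varepsilon)^{2/(2\beta+1)}$ | $s\varepsilon^2$ |
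| $\varepsilon^{-2}\le s\le N^\beta$ | $(s/N^\beta)^{1/(2\beta+1)}$ | $1$ |

Thus, for $\beta>1/2$ and under Assumption 2, jumps of vanishing size are detectable exactly when $s=o(N^\beta)$. Edges are consistently estimable exactly when $s=o(N^{2\beta/(2\beta+1)})$. For example, if $\beta=1$ and $s=N^{3/4}$, the weight of an edge cannot be estimated consistently, but a jump of order $N^{-1/12}$ in that edge alone can be detected and attributed to it.

**Remark 2 (the measure of a jump).** If $\kappa$ is replaced by $\|\cdot\|_{\max}$ and the pattern is unrestricted, the boundary becomes $r^2$. The upper bound follows from Theorem 2(a), and the lower bound is proved at the end of Note E. The reason is that many imperceptible jumps can mask one large jump.

**Remark 3 (the model).** Ji et al. (2020) use random sampling times, impose smoothness on $\Sigma$, and bound the column $\ell_1$ norms of $\Theta$ by some $M$. We use equally spaced times, impose smoothness on the edge weights, and need no $\ell_1$ bound. Since $\|\Theta'\|_{\max}\le M^2\|\Sigma'\|_{\max}$, bounded $M$ and bounded $\Sigma'$ imply our smoothness condition with $\beta=1$.

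## 4 DISCUSSION

When $\beta>1/2$, sudden changes can be detected well past the point where edges can be estimated. Drift still has a polynomial cost in $s$, even when only one edge jumps.

The results concern rates. The constant in Theorem 1(a) is very large, and we report no numerical study. We make no claim at non-regular times, which include times close to but different from a jump. By Theorem 3(b), the exhaustive search is unnecessary when $s\le c/\varepsilon$, when $s\gtrsim\varepsilon^{-2}$, or when the jump has degree at most $c/r^2$. We do not know whether it can always be avoided. Our lower bounds use edges that appear and disappear, so a fixed support may allow faster rates. Temporal dependence is not treated.

## REFERENCES

Avanesov, V. and Buzun, N. (2018). Change-point detection in high-dimensional covariance structure. *Electron. J. Stat.*

Bai, L., Veitch, D., Wu, W., Zhang, W. and Zhou, Z. (2024). Complex trend inference for high-dimensional piecewise locally stationary time series. arXiv:2410.23706.

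Bibinger, M., Jirak, M. and Vetter, M. (2017). Nonparametric change-point analysis of volatility. *Ann. Statist.*

Casini, A. and Perron, P. (2021). Change-point analysis of time series with evolutionary spectra. arXiv:2106.02031.

Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.*

Ji, D., Lu, J., Zhang, Y., Gao, S. and Zhao, H. (2020). Inference of dynamic graph changes for functional connectome. *AISTATS*. arXiv:1905.09993.

Kolar, M. and Xing, E. P. (2012). Estimating networks with jumps. *Electron. J. Stat.*

Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Multivariate Anal.*

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*

Lu, J., Kolar, M. and Liu, H. (2018). Post-regularization inference for time-varying nonparanormal graphical models. *J. Mach. Learn. Res.*

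Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*

Xu, M., Chen, X. and Wu, W. B. (2020). Estimation of dynamic networks for high-dimensional nonstationary time series. arXiv:1911.06385.

Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika.*

Zhou, S., Lafferty, J. and Wasserman, L. (2010). Time varying undirected graphs. *Mach. Learn.*

## SUPPLEMENTARY NOTES

In Notes A–D, $t$ is regular, and $\Theta$ is extended to the closure of each one-sided window by its limit. The constants are chosen in the order $\lambda_0,c_0,c_1,\lambda$, followed by the upper bound on $\delta$. We repeatedly use
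$$\varepsilon\le\delta\le r^2\le1,\qquad nH=\ell/\varepsilon^2,\qquad nh=c_1\ell/\delta^2,\qquad h\le H .$$

For small $\delta$, both windows contain many equally spaced points. After rescaling a window to $[0,1]$, the Gram matrix of the monomials is therefore close to its positive definite limit. Hence $|\phi|_2\lesssim1$ on $I$ and $|w_i|\lesssim1/(nh)$. The weights reproduce polynomials of degree $q$. By construction, $U(t)\in\mathcal S$ and $\sup_I\|U\|_2\lesssim1$.

### A The Pilot Estimator

**Lemma 1.** *For each regular $t$ and each side, with probability at least $1-(np)^{-3}$,*
$$\sup_{u\in I}\max_j|U_j(u)-\Theta_j(u)|_2\lesssim r .$$

*Proof.* If $s\varepsilon^2>c_0$, then $r\gtrsim1$ and the claim is immediate. Assume $s\varepsilon^2\le c_0$.

Let $P_{b^*}$ interpolate $\Theta_j$ at $u_0,\dots,u_q$. Then $b^*$ has at most $(q+1)^2s$ nonzero entries, and $|P_{b^*}|_2\lesssim1$ on $I$. The vector $P_{b^*}(u)-\Theta_j(u)$ has at most $(q+2)s$ nonzero entries, each $O(\varepsilon)$. Its Euclidean norm is thus $O(\sqrt s\,\varepsilon)$.

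The gradient at $b^*$ of the smooth part of (2) is
$$\frac1m\sum_i\phi(t_i)\otimes\{X_iX_i^\top P_{b^*}(t_i)-e_j\}.$$
Its mean has Euclidean norm $O(\sqrt s\,\varepsilon)$, because $\Sigma P_{b^*}-e_j=\Sigma(P_{b^*}-\Theta_j)$. By Bernstein's inequality, all its centered coordinates, for all $j$, are $O(\sqrt{\ell/m})=O(\varepsilon)$ outside an event of probability $(np)^{-3}/2$.

The Hessian is $\widehat S=m^{-1}\sum_i\phi(t_i)\phi(t_i)^\top\otimes X_iX_i^\top$, and $E\widehat S\succeq\rho^{-1}I$. Take $k=\lfloor c/\varepsilon^2\rfloor\ge1$. Bernstein's inequality and a $1/4$-net on each support give
$$|v^\top(\widehat S-E\widehat S)v|\le1/(54\rho)$$
for all $2k$-sparse unit vectors $v$, outside an event of probability $2e^{-c'm}\le(np)^{-3}/2$.

Lemma 12 in the supplement of Loh and Wainwright (2012) states that if $|v^\top\Gamma v|\le\alpha$ for all $2k$-sparse unit vectors, then $|y^\top\Gamma y|\le27\alpha(|y|_2^2+|y|_1^2/k)$ for all $y$. Therefore
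$$y^\top\widehat Sy\ge|y|_2^2/(2\rho)-C_1\varepsilon^2|y|_1^2 .$$
Also $|b^*+y|_1-|b^*|_1\ge|y|_1-C\sqrt s|y|_2$. So for large $\lambda_0$, the objective at $b^*+y$ exceeds its value at $b^*$ by at least
$$\frac{|y|_2^2}{4\rho}-C\sqrt s\,\varepsilon|y|_2+\varepsilon|y|_1-C_1\varepsilon^2|y|_1^2.\tag{5}$$

On the sphere $\varepsilon|y|_1=1/(2C_1)$, this is at least $1/(4C_1)-C's\varepsilon^2$, which is positive for small $c_0$. By convexity, minimizers exist and lie inside the sphere. There the last two terms of (5) have a nonnegative sum, so $|\hat b^j-b^*|_2\lesssim\sqrt s\,\varepsilon\le r$.

Since $\Theta(u_k)\in\mathcal S$, the projection onto $\mathcal S$ at most doubles the largest column error at $u_k$. Interpolation completes the proof. ∎

We work on the event that Lemma 1 holds at all regular times and on both sides.

### B The Bias

Let $\|G\|_c$ be the largest Euclidean norm of a row or column of $G$, and define
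$$\|G\|_\diamond=\max\{\|G\|_{\max},\ r\|G\|_c,\ r^2\|G\|_2\}.$$
Call $W$ *row-thin* if $\|W\|_2\lesssim1$ and its rows have norm $O(r)$. Define *column-thin* in the same way. For row-thin $W$ and column-thin $W'$, the Cauchy–Schwarz inequality gives
$$\begin{gathered}\|WG\|_\diamond+\|GW'\|_\diamond\lesssim\|G\|_\diamond,\qquad \|WMW'\|_\diamond\lesssim r^2\|M\|_2,\\ \|GMG'\|_\diamond\le r^{-2}\|M\|_2\|G\|_\diamond\|G'\|_\diamond.\end{gathered}\tag{6}$$

Let $\bar\Sigma^\pm$ be the expectation of $\widehat\Sigma^\pm$ given the odd-indexed observations. With $J=J(t)$, put
$$Z^\pm=\widehat\Sigma^\pm-\bar\Sigma^\pm,\qquad D=\bar\Sigma^+J\bar\Sigma^-,\qquad R=D+\bar\Sigma^+-\bar\Sigma^- .$$
Then
$$\widehat D=D-R+Z^--Z^+.\tag{7}$$

**Lemma 2.** *The following hold.*

1. *The spectra of $\bar\Sigma^\pm$ lie in $[1/(2\rho),2\rho]$, and $\|U^\pm(\bar\Sigma^\pm-\Sigma^\pm)U^\pm\|_\diamond\lesssim\delta$.*
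2. *$W=U^+\bar\Sigma^+-I_p$ is row-thin, and $W'=\bar\Sigma^-U^--I_p$ is column-thin.*
3. *$\|U^+RU^-\|_\diamond\lesssim\delta$.*

*Proof.* Fix a side, and put $B=\bar\Sigma-\Sigma(t)$ and $V=U-\Theta$. By Lemma 1 and symmetry, $V(u)$ is both row-thin and column-thin. We have $U\Sigma U=2U-\Theta+V\Sigma V$, and the weights reproduce $U$. Hence
$$U(t)BU(t)=\sum_iw_i\Psi(t_i)-\Psi(t),\qquad \Psi=V\Sigma V-\Theta.\tag{8}$$

*Part 1 for $\beta\le1/2$.* Here $\delta=r^2$, $U$ is constant and the weights are equal. So $\bar\Sigma$ is an average of matrices in $\mathcal S$. By (6), $\|V\Sigma V\|_\diamond\lesssim r^2$. The matrix $\Theta(t_i)-\Theta(t)$ has entries $O(\varepsilon)$, column norms $O(\min(1,\sqrt s\,\varepsilon))$ and operator norm $O(1)$. Its $\diamond$-norm is therefore $O(r^2)$, and (8) gives the claim.

*Part 1 for $\beta>1/2$.* Put $h_1=\min(H,s^{-1/\beta})$. Since $\delta<1$, the minimum defining $\delta$ in (1) is attained by its second term. Treating $s\le1/\varepsilon$ and $s>1/\varepsilon$ separately gives
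$$(h/h_1)^\beta=c_1^\beta\,\delta/r^2\le1.\tag{9}$$

Rescale the interval of length $h_1$ adjacent to $t$ to $[0,1]$. The derivative $\Theta^{(q)}(u)$ is a limit of divided differences, so it has at most $(q+1)s$ nonzero entries per column. The $\beta$-Hölder seminorms of $\Theta$ in $\|\cdot\|_{\max}$, $\|\cdot\|_c$ and $\|\cdot\|_2$ are thus at most constant multiples of
$$h_1^\beta\le r^2,\qquad \sqrt s\,h_1^\beta\le\sqrt\varepsilon\le r,\qquad sh_1^\beta\le1,$$
respectively. The function $V$ has the same seminorms, since $U$ is a polynomial of degree at most $q$.

On $[0,1]$, the full Hölder norm of a function with values in a normed space is at most a constant times the sum of its supremum and its seminorm. This follows by bounding its Taylor polynomial, and then the coefficients of that polynomial. Consequently $\Theta$ and $V$ have Hölder norm $O(1)$ in $\|\cdot\|_2$, and $V$ has Hölder norm $O(r)$ in $\|\cdot\|_c$.

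The identity $\Sigma(u)-\Sigma(v)=\Sigma(u)\{\Theta(v)-\Theta(u)\}\Sigma(v)$ and repeated differentiation of the inverse show that $\Sigma$ has Hölder norm $O(1)$ in $\|\cdot\|_2$. By the Leibniz rule and the second bound in (6), $\Psi$ has seminorm $O(r^2)$ in $\|\cdot\|_\diamond$. Taylor's formula, (8) and (9) now give
$$\|U(t)BU(t)\|_\diamond\le Cr^2(h/h_1)^\beta=Cc_1^\beta\delta,$$
with $C$ independent of $c_1$. In particular $\|B\|_2\le C\rho^2c_1^\beta$. We choose $c_1$ so that this is at most $1/(2\rho)$.

*Part 2.* We have $W=V^+\Sigma^++(U^+B^+U^+)(U^+)^{-1}$. Its operator norm is bounded, and its rows have norm $O(r+\delta/r)=O(r)$. The argument for $W'$ is the same.

*Part 3.* Put $G^\pm=\Theta^\pm B^\pm\Theta^\pm$. Since $\Theta U^{-1}-I_p=-VU^{-1}$ is row-thin at $t$, part 1 and (6) give $\|G^\pm\|_\diamond\lesssim\delta$. Expanding $R$ and using $\Sigma^+J\Sigma^-=\Sigma^--\Sigma^+$ yields
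$$R=\Sigma^+\big(G^+-G^-+G^+\Sigma^+J\Sigma^-G^-\big)\Sigma^- .$$
The bracket has $\diamond$-norm $O(\delta+\delta^2/r^2)=O(\delta)$. Finally, $U^+\Sigma^+-I_p$ is row-thin and $\Sigma^-U^--I_p$ is column-thin, so (6) applies once more. ∎

### C Proof of Theorem 1(a)

**The noise.** For a standard Gaussian vector $\xi$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$|\xi^\top A\xi-\operatorname{tr}A|\le C(\|A\|_F\sqrt y+\|A\|_2y)$$
with probability at least $1-2e^{-y}$. Condition on the odd-indexed observations. For a fixed matrix $M$, the variable $\langle M,Z^\pm\rangle$ is such a centered form, with $O(nh)$ diagonal blocks. Hence, with probability at least $1-2e^{-y}$,
$$|\langle M,Z^\pm\rangle|\lesssim\delta\|M\|_F\sqrt{y/\ell}+\delta^2\|M\|_2\,y/\ell.\tag{10}$$

First take $M$ of rank one and $y=C\ell$. This gives
$$\|PZ^\pm P'\|_{\max}\lesssim\delta\tag{11}$$
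for all $P,P'$ among the bounded matrices
$$I_p,\quad U^+,\quad U^-,\quad\bar\Sigma^+J-I_p,\quad U^+(\bar\Sigma^+J-I_p),\quad J\bar\Sigma^-+I_p,\quad(J\bar\Sigma^-+I_p)U^- .$$

Next take $M=g_\nu(\delta E)$, for which $\|M\|_2\le\rho$, and $y=C\ell\|E\|_1$. There are at most $(2p^2)^k$ integer matrices with $\|E\|_1=k$, and $O(\ell)$ values of $\nu$. A union bound gives $T_0(Z^\pm)\lesssim\delta$.

For large $C$, these bounds and Lemma 1 hold at all regular times with probability at least $1-1/(np)$. We stay on this event through Note D.

By (11), $T_1(Z^\pm)$ and $T_2(Z^\pm)$ are also $O(\delta)$. Part 3 of Lemma 2 shows that $\|R\|_2\lesssim\delta/r^2$, that the rows of $U^+R$ have norm $O(\delta/r)$, and that $T_2(R)\lesssim\delta$. So $T(R)\lesssim\delta$. By (7), for large $\lambda$,
$$T(\widehat D-D)\le\lambda\delta .$$
A time with $J=0$ is therefore not flagged, and any unflagged time has $T(D)\le2\lambda\delta$. The next lemma completes the proof.

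**Lemma 3.** *If $T(D)\le2\lambda\delta$, then $\kappa(J)\lesssim\delta$.*

*Proof.* Assume $J\ne0$. Put $F=\|J\|_F$ and $x=\delta\|J\|_1/F^2=\delta/\kappa(J)$. We must bound $x$ from below. Let $\Lambda$ be a large power of two and $Q=\Lambda^{\Lambda^2}$. The implicit constants below do not depend on $\Lambda$. We may assume $x\le\Lambda^{-2}$.

*Step 1: large eigenvalues carry little mass.* Round the entries of $J/\delta$ toward zero to obtain $E$. Then
$$\|J-\delta E\|_F^2\le xF^2,\qquad\delta^2\|E\|_1\le xF^2,\qquad\|\delta E\|_F\le F .$$
In particular $E\ne0$. Let $\nu_i=\Lambda^i\delta/r^2$ and $J^{(i)}=g_{\nu_i}(J)$ for $0\le i\le\Lambda^2$. Since $\|J\|_2\le\rho$, we have $\|J-J^{(i)}\|_2\le\nu_i$.

A 1-Lipschitz scalar function is 1-Lipschitz on symmetric matrices in Frobenius norm. Also $\|g_\nu(A)\|_*\le\|A\|_F^2/\nu$ and $\|D\|_F\lesssim F$. Comparing $J^{(i)}$ with $g_{\nu_i}(\delta E)$ and using the bound on $T_0(D)$, we get, for $i\ge1$,
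$$\langle J^{(i)},D\rangle\lesssim\Big(\sqrt x+x+\frac{\delta}{r^2\nu_i}\Big)F^2\lesssim F^2/\Lambda.\tag{12}$$
If $\nu_i>\rho$, this holds trivially because $J^{(i)}=0$.

The numbers $\|J^{(i)}\|_F^2$ are nonincreasing and at most $F^2$. So for some $i\ge1$,
$$\|J^{(i-1)}-J^{(i)}\|_F^2\le\|J^{(i-1)}\|_F^2-\|J^{(i)}\|_F^2\le F^2/\Lambda^2 .$$
For this $i$, substitute $J=J^{(i)}+(J^{(i-1)}-J^{(i)})+(J-J^{(i-1)})$ into $D$. This gives
$$\langle J^{(i)},D\rangle\ge\frac{\|J^{(i)}\|_F^2}{4\rho^2}-\frac{CF^2}{\Lambda}-C\nu_{i-1}\|J^{(i)}\|_*\ge\frac{\|J^{(i)}\|_F^2}{4\rho^2}-\frac{C'F^2}{\Lambda}.$$
Together with (12), and with $J''=J^{(i)}$, we obtain
$$J=J'+J'',\qquad\|J'\|_2\le Q\delta/r^2,\qquad\|J''\|_F\lesssim\Lambda^{-1/2}F.\tag{13}$$

*Step 2: large rows carry little mass.* Let $\mathcal B=\{j:|J_j|_2>\Lambda Q\delta/r\}$. Let $J_{\mathcal B}$ keep these rows of $J$ and set the others to zero. Then
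$$\sum_{j\in\mathcal B}|J_j|_2\le\frac{rF^2}{\Lambda Q\delta}.\tag{14}$$
Apply the bound on $T_1(D)$ with $v=J_j$, and sum over $j\in\mathcal B$:
$$\langle J_{\mathcal B},U^+D\rangle\lesssim\delta\|J\|_1+\frac\delta r\sum_{j\in\mathcal B}|J_j|_2\lesssim F^2/\Lambda .$$
On the other hand, $U^+D=J\bar\Sigma^-+WJ'\bar\Sigma^-+WJ''\bar\Sigma^-$. We take the inner product of each term with $J_{\mathcal B}$.

- The first gives at least $\|J_{\mathcal B}\|_F^2/(2\rho)$.
- The second has rows of norm $O(Q\delta/r)$, so it gives $O(F^2/\Lambda)$ by (14).
- The third gives $O(\Lambda^{-1/2}F^2)$ by (13).

Hence $\|J_{\mathcal B}\|_F\lesssim\Lambda^{-1/4}F$.

*Step 3: the remainder is entrywise small.* We have
$$J=U^+DU^--WJ-JW'-WJW' .$$
Consider the last three terms.

- The matrix $JW'$ is the sum of $(J-J_{\mathcal B})W'$, with entries $O(\Lambda Q\delta)$, and $J_{\mathcal B}W'$, with Frobenius norm $O(\Lambda^{-1/4}F)$.
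- Since $J$ is symmetric, $WJ$ has a decomposition with the same bounds.
- The matrix $WJW'$ is the sum of $WJ'W'$, with entries $O(Q\delta)$, and $WJ''W'$, with Frobenius norm $O(\Lambda^{-1/2}F)$.

Take the inner product with $J$ and use $T_2(D)\lesssim\delta$. This gives
$$F^2\le C\big(\Lambda Q\delta\|J\|_1+\Lambda^{-1/4}F^2\big).$$
Fix $\Lambda$ so that $C\Lambda^{-1/4}\le1/2$. Then $x\ge1/(2C\Lambda Q)$. ∎

### D Proofs of Theorems 2(a) and 3

**Theorem 2(a).** On either side of $t$,
$$2U-U\widehat\Sigma U-\Theta=-V\Sigma V-UBU-UZU .$$
By (6), Lemma 2 and (11), the entries are $O(r^2+\delta)=O(r^2)$. ∎

**Theorem 3(a).** We have
$$\widehat R(J)=R+Z^+(J\bar\Sigma^-+I_p)+(\bar\Sigma^+J-I_p)Z^-+Z^+JZ^- .$$
By (11), the last three terms have entries $O(\delta+\delta^2\|J\|_1)=O(\delta)$, with or without the outer factors $U^\pm$. By Lemma 2, $J$ therefore satisfies (4) for large $\lambda$.

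Put $Y=\widehat J-J$. Since $\|\widehat J\|_1\le\|J\|_1$, at least half of $\|Y\|_1$ lies on the support of $J$. Hence
$$\|Y\|_1\le2\sqrt K\|Y\|_F,\qquad\|Y\|_1\le2K\|Y\|_{\max},\qquad\|Y\|_F\le\sqrt{2K}\|Y\|_{\max}.$$

The first constraint gives $\|U^+\widehat\Sigma^+Y\widehat\Sigma^-U^-\|_{\max}\le2\lambda\delta$. Here $U^+\widehat\Sigma^+=I_p+W+U^+Z^+$, and similarly on the right. Expanding,
$$\|Y\|_{\max}\lesssim\delta+r\|Y\|_F+\delta\|Y\|_1\lesssim\delta+(r\sqrt K+\delta K)\|Y\|_{\max}.$$
If $Kr^2\le c$, it follows that $\|Y\|_{\max}\lesssim\delta$.

The second constraint and (11) give
$$\frac{\|Y\|_F^2}{4\rho^2}\le\langle Y,\bar\Sigma^+Y\bar\Sigma^-\rangle\lesssim\|Y\|_1\big(\delta/r^2+\delta\|Y\|_1\big).$$
Since $K\delta\le c$, this yields $\|Y\|_F\lesssim\sqrt K\delta/r^2$. When $Kr^2>c$, the right side is $O(K^{3/2}\delta)$. ∎

**Theorem 3(b).** If $J=0$, then zero is feasible, as shown above. Conversely, suppose zero is feasible. Then (7), (11) and Lemma 2 give
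$$\|D\|_{\max}\lesssim\delta/r^2,\qquad\|(I_p+W)J(I_p+W')\|_{\max}\lesssim\delta .$$
The first bound and $\|J\|_F^2\lesssim\langle J,D\rangle$ imply $\kappa(J)\lesssim\delta/r^2$. If $J$ has at most $d$ nonzero entries per column, the second bound implies
$$\|J\|_{\max}\lesssim\delta+(r\sqrt d+r^2d)\|J\|_{\max}.$$
So $\|J\|_{\max}\lesssim\delta$ when $dr^2\le c$. ∎

### E The Lower Bounds

Assumption 2 gives $p\to\infty$ and $N\le p^{2\beta+1}$. Since $\ell=\log N+\log\ell+\log p$, it follows that $\ell\lesssim\log p$.

Let $\tau=\lfloor n/2\rfloor/n$, and let $\zeta>0$ be a small constant. Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix a $C^\infty$ function $\chi\ge0$, supported in $[-1,1]$, with $\sum_{b\in\mathbb Z}\chi(x-b)^2=1$.

Reserve $\lfloor p/4\rfloor$ disjoint *target pairs* of nodes. Draw one pair $(j_1,j_2)$ uniformly, and put $z=(e_{j_1}-e_{j_2})/\sqrt2$.

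#### E.1 Theorem 1(b) for $s>1/\varepsilon$

Here $s\to\infty$, $r^2\le s\varepsilon^2$ and $sr^2\ge1$. Put
$$k=\lfloor(s-2)/2\rfloor,\qquad m=\Big\lfloor\frac p{4(k+1)}\Big\rfloor,\qquad h_*=\frac1{N\delta^2}.$$
Formula (1) implies $\delta\le sr^2h_*^\beta$.

**The null path.** From the non-target nodes, form two pools of $m$ *candidates* each. Give each candidate $j$ its own group of $k$ further nodes, and let $y_j$ be $k^{-1/2}$ times the indicator of that group. With $\omega=(1-1/\rho)/4$, set
$$\Theta_0(t)=I_p+\sum_j\big\{\omega(e_jy_j^\top+y_je_j^\top)+\theta(t)y_jy_j^\top\big\},\qquad\theta(t)=\frac{\zeta\delta}{r^2}\,\psi\Big(\frac{t-\tau}{h_*}\Big).$$
The Hölder constants of the entries are $O(\zeta\delta/(r^2kh_*^\beta))=O(\zeta)$. So $\Theta_0$ is smooth for small $\zeta$.

Under $\Theta_0$ the candidates are independent. Inverting a $2\times2$ block shows that each has variance
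$$\sigma(t)=1+\frac{\omega^2}{1+\theta(t)-\omega^2}\in[1,2].$$
This equals a constant $\sigma_0$ up to time $\tau$ and a constant $\sigma_1$ from time $\tau+h_*$ on, with $\sigma_0-\sigma_1\asymp\zeta\delta/r^2$. Slow drift within each group has thus produced a fast change in the variance of its candidate.

**The alternative.** We attach the target pair to candidates by weak edges, and replace these edges before they can be found. For $b=0,\dots,\lceil1/H\rceil$, independently draw a uniform $k$-subset $S_b$ of the pool with index $b\bmod2$. Put
$$v(t)=\eta\sum_b\chi(t/H-b)\mathbf 1_{S_b},\qquad\eta^2=\zeta r^2/k\lesssim\zeta\varepsilon^2 .$$
At any time at most two sets are active, and they lie in different pools. Hence $|v(t)|_2^2=\zeta r^2$ for all $t\in[0,1]$. The entries of $v$ have Hölder constants $O(\eta/H^\beta)=O(\sqrt\zeta)$. Define
$$\Theta_1(t)=\Theta_0(t)+zv(t)^\top+v(t)z^\top+d(t)zz^\top,\qquad d(t)=\begin{cases}\zeta r^2\sigma_0,&t<\tau,\\ \zeta r^2\sigma_1,&t\ge\tau.\end{cases}\tag{15}$$

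Both paths have at most $\max(2k+2,k+3)\le s$ nonzero entries per column. Both are within $\omega+3\zeta+\sqrt\zeta$ of $I_p$ in operator norm. For small $\zeta$ they therefore take values in $\mathcal U_s$, and $\Theta_1$ is smooth on each side of $\tau$. Its jump is $-\zeta r^2(\sigma_0-\sigma_1)zz^\top$. This matrix has four nonzero entries, of equal modulus $\asymp\zeta^2\delta$.

**The likelihood ratio.** Put
$$f(t)=d(t)-v(t)^\top\Theta_0(t)^{-1}v(t)=d(t)-\zeta r^2\sigma(t).$$
This function vanishes outside $[\tau,\tau+h_*]$ and is $O(\zeta^2\delta)$. Thus
$$\sum_if(t_i)^2\lesssim\zeta\ell.\tag{16}$$
Under $\Theta_0$, the variable $\xi=z^\top X$ is standard normal and independent of the non-target coordinates. The Schur complement formula gives $\det\Theta_1/\det\Theta_0=1+f$. So the likelihood ratio of one observation is
$$(1+f)^{1/2}e^{-f\xi^2/2}\exp\big\{-\xi\,v^\top X-\tfrac12\xi^2\,v^\top\Theta_0^{-1}v\big\}.$$

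Take an independent copy $(z',v')$ of $(z,v)$, and put
$$\mu=v^\top\Theta_0^{-1}v'=\sigma\,v^\top v'\in[0,2\zeta].$$
Integrating the product of the two likelihood ratios over the non-target coordinates leaves
$$(1+f)\exp\{-f(\xi^2+\xi'^2)/2+\mu\xi\xi'\}.$$
If $z\ne z'$, its expectation is $(1+f)\{(1+f)^2-\mu^2\}^{-1/2}$. If $z=z'$, it is $(1+f)(1+2f-2\mu)^{-1/2}$. For small $\zeta$, both are at most
$$\exp\big(C\mu+Cf^2\,\mathbf 1\{z=z'\}\big).\tag{17}$$

Since $v^\top v'=\eta^2\sum_b\chi(t/H-b)^2|S_b\cap S_b'|$ and $nH\varepsilon^2=\ell$,
$$\sum_i\mu(t_i)\lesssim\zeta\ell\sum_b|S_b\cap S'_b|.\tag{18}$$
A given set of $j$ candidates lies in $S_b'$ with probability at most $(k/m)^j$. Hence, for $x\ge1$,
$$E\,x^{|S_b\cap S_b'|}\le\{1+(x-1)k/m\}^k\le e^{xk^2/m}.$$

Let $\mathcal L$ be the likelihood ratio of the full sample under the mixture of alternatives. Choose $\zeta$ so small that the multiples of $\zeta\ell$ arising from (16)–(18) are at most $(\gamma/2)\log p$. Then
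$$E_0\mathcal L^2\le\Big(1+\frac{p^{\gamma/2}}{\lfloor p/4\rfloor}\Big)\exp\Big(\frac{Cp^{\gamma/2}s^3}{pH}\Big)\longrightarrow1$$
by Assumption 2. The total variation distance between the null law and the mixture therefore tends to zero, which proves the claim.

#### E.2 Theorem 1(b) for $s\le1/\varepsilon$

Here $\delta=\varepsilon$. Take $\Theta_0=I_p$ and $\Theta_1=I_p+f(t)zz^\top$, where
$$f(t)=\zeta\varepsilon\,\mathbf 1\{t\ge\tau\}\,\{1-\psi((t-\tau)/H)\}.$$
This path takes values in $\mathcal U_2$, is smooth on each side of $\tau$, and has jump $\zeta\varepsilon zz^\top$. Bound (16) holds, and the calculation above applies with $v=0$. ∎

#### E.3 Theorem 2(b) and Remark 2

For $s>1/\varepsilon$, use (15) with $\theta\equiv0$ and $d\equiv\zeta r^2\sigma_0$, and fix the target pair as $(1,2)$. Both paths are now smooth, and $f\equiv0$. By (17) and (18), the total variation distance again tends to zero. Yet $\Theta_{12}$ equals $0$ under the first path and $-\zeta r^2\sigma_0/2$ under the second. An estimator with error less than half this gap would distinguish them, which proves the bound.

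For $s\le1/\varepsilon$, compare $I_p$ with $I_p+\zeta\varepsilon\chi((t-\tau)/H)zz^\top$, using a random target pair. The calculation in E.2 applies, and the largest off-diagonal moduli at $\tau$ differ by $\zeta\varepsilon/2=\zeta r^2/2$. This proves Theorem 2(b).

For Remark 2 with $s>1/\varepsilon$, multiply $v$ and $d$ in the first of these two constructions by $\mathbf 1\{t\ge\tau\}$. Then $f\equiv0$ still holds, and so does (18). The resulting jump is therefore undetectable, although $\|J(\tau)\|_{\max}\ge\zeta r^2/2$. For $s\le1/\varepsilon$ the claim follows from E.2. ∎
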